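# SEPARATING DISTRIBUTION-FREE AND MISTAKE-BOUND LEARNING WITH FINITE AUTOMATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum proved that if one-way functions exist, then some concept class over the Boolean domain is learnable in polynomial time in the distribution-free model but not in the mistake-bound model. His concepts evaluate a pseudorandom function. This paper asks how simple the concepts in such a class can be.

We assume one-way functions and statistically sound non-interactive zero-knowledge proofs. For each efficiently computable $k\le\log n$ we construct a class over $N=\mathrm{poly}(n)$ variables in which every concept is the conjunction of a monomial and a function of $3k$ linear forms modulo 5. The class is learnable in the distribution-free model in polynomial time, with an exponent independent of $k$. Learning it in the mistake-bound model is at least as hard as distribution-free learning of $k$-juntas on $n$ variables. So if $(\log n)$-juntas are hard to learn, a class of polynomial-size deterministic finite automata separates the models. If juntas of every unbounded arity are hard, any unbounded number of linear forms suffices. A bounded number never does.

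Under the same assumptions, a class of read-thrice $k$-DNF formulas, for any unbounded $k$, separates the models even when membership queries are allowed.

**Key words.** machine learning theory, learning models, finite automata, juntas, zero knowledge

**AMS subject classifications.** 68Q32, 68Q45, 94A60

## 1. Introduction.

An efficient mistake-bound learner can always be converted into an efficient distribution-free (PAC) learner. Blum [5] showed that the converse fails over the Boolean domain if one-way functions exist. He built a long sequence of strings in which one can jump forward but cannot step backward. His concepts recompute a string of this sequence from a secret seed and compare it with the example. Later separations of private learning [7], replicable learning [13] and learning to sample [14] from on-line learning use this class or a modification of it.

Blum contrasts his class with deterministic finite automata (DFAs), which behave in the opposite way. They are learnable in the mistake-bound model with membership queries [2], but are cryptographically hard in the distribution-free model [15]. He also observes that the familiar distribution-free learnable classes had all turned out to have mistake-bound algorithms. One might suspect that a separation needs concepts strong enough to authenticate their examples, and that it cannot occur among automata.

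We show, under two assumptions, that it occurs among automata of a very restricted kind. The first assumption is that one-way functions and statistically sound non-interactive zero-knowledge proofs exist. The second is that $k$-juntas, which are functions of $k$ unknown variables out of $n$, cannot be learned in polynomial time in the distribution-free model when $k$ is unbounded. The junta algorithms known to us take time $n^{\Omega(k)}$ even under the uniform distribution [18, 25].

Each of our concepts checks that its input begins with a fixed header, accumulates $3k$ sums modulo 5, and consults a table. The class is distribution-free learnable in a fixed polynomial time, yet any mistake-bound learner for it yields a learner for $k$-juntas. The separation therefore holds for read-once branching programs of arbitrarily slowly growing width. For concepts of this form one cannot go further, because linear algebra learns them in the mistake-bound model with $N^{O(k)}$ time and mistakes. If $k$-juntas require time $n^{\Omega(k)}$, that exponent is optimal for our class up to a constant factor.

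Membership queries make automata learnable, so they cannot be allowed in this result. A simpler version of the construction does withstand them. Under the same two assumptions it gives a separating class of read-thrice $k$-DNF formulas. Under the first assumption it also gives a separating class of intersections of two halfspaces, provided such intersections are hard in the mistake-bound model with queries at all. To our knowledge, no separating subclass of DFAs, of DNF formulas, or of intersections of two halfspaces was known.

The usual reductions to automata [15, 20] do not give such a result. They repeat the input many times and trust the copies to agree. This preserves hardness, but a distribution-free learner must also handle distributions on which the copies disagree, and a small automaton cannot reject all such inputs.

We let malformed inputs through and arrange that they help the learner. The violations committed by an input form a vector, its *syndrome*, and the automaton tests $k$ secret linear combinations of its entries. If the syndromes of the positive examples span a space of large dimension, they reveal the secret. Otherwise there are only polynomially many of them. The main lemma says that any two distinct inputs with the same syndrome, however malformed, yield two well-formed inputs. The learner applies Blum's forward computation to those.

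Several ingredients are borrowed. Bun and Zhandry [8] used a public header, commitments and zero-knowledge proofs to make an encrypted class learnable under every distribution. Angluin and Kharitonov [3] used signatures and computation transcripts to neutralize membership queries. Our encoding combines the Sherali–Adams constraints [23] with the long code [4] of each local view. The search for the secret is a form of sequential decoding [26], and our squaring test is a familiar way to detect additive tampering (see [9]).

## 2. Notation, definitions, and background.

We write $[n]=\{1,\dots,n\}$, and $[\![A]\!]$ for the truth value of a statement $A$. Logarithms are to base 2. The parameter $k=k(n)$ is computable in time polynomial in $n$ and satisfies $1\le k\le\log n$. A *$k$-junta* is a function $g(x)=f(x_{j_1},\dots,x_{j_k})$ on $\{0,1\}^n$. The classes we construct are defined over $\{0,1\}^N$, where $N=N(n)$ is polynomially bounded.

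As in [5], hypotheses may be arbitrary polynomial-time evaluatable functions. A mistake-bound learner may be randomized. It has *cost* $P$ if it uses time at most $P$ in each stage and, for every target and every sequence of examples, makes at most $P$ mistakes with probability at least $2/3$. When membership queries are allowed, they are made between examples and are counted together with the mistakes. "Learnable" always means with polynomial time or cost.

We use two standard facts about the distribution-free model.

(i) (Occam's razor [6].) A class is learnable if from any sample one can find, in polynomial time, a consistent hypothesis whose size is bounded by a fixed polynomial in $n$.

(ii) (Boosting [22].) An algorithm that achieves error at most $0.45$ with high probability under every distribution can be converted, with polynomial overhead, into a distribution-free learner.

All cryptographic security is against polynomial-size circuits. One-way functions provide the following three tools.

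*Blum's sequence* [5, Section 3]. A seed $s\in\{0,1\}^n$ and an index $0\le i<2^n$ determine, in polynomial time, a string $\sigma_i$ that begins with $i$, and a bit $b_i$. Given $\sigma_i$ and $j>i$, one can compute $\sigma_j$ and $b_j$ in polynomial time. For every $i=i(n)$ and uniform $s$, the pair $(\sigma_i,b_i)$ is indistinguishable from $\sigma_i$ followed by an independent random bit.

*Commitments* [19]. There is a computationally hiding commitment scheme with a public random string $r$. With all but negligible probability $r$ is *binding*, meaning that no string is a commitment to two different messages.

*Signatures* [21]. There is a signature scheme, with deterministic verification, that is existentially unforgeable under chosen-message attack.

A *statistically sound non-interactive zero-knowledge proof system* for an NP relation has an efficiently sampled reference string, an efficient prover who is given a witness, and a deterministic polynomial-time verifier. Honest proofs are accepted. With all but negligible probability the reference string is *sound*, meaning that no false statement of the length in use has an accepted proof. Finally, an efficient simulator, given any polynomially long list of statements, outputs a reference string and proofs. When the statements are true, its output is indistinguishable from a real reference string with honest proofs.

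**Assumption Z.** One-way functions exist, and every NP relation has such a proof system.

Assumption Z follows, for example, from the decisional linear assumption [11]. It is in force in all the constructions below.

## 3. Certified records.

We first attach Blum's sequence to an arbitrary source class. Let $H=\{H_n\}$ be a class over $\{0,1\}^n$ whose concepts have descriptions of a fixed polynomial length and can be evaluated in polynomial time. For juntas we use one description format for all $k\le\log n$.

DEFINITION 1. *To generate a* public key $pk$ *for* $g\in H_n$, *choose a seed* $s$, *a commitment string* $r$, *a reference string, and a pair of signature keys. The key* $pk$ *consists of* $r$, *a commitment to* $(s,g)$, *the reference string, and the verification key. It is* sound for $g$ *if it can arise in this way with* $r$ *binding and the reference string sound.*

*A* record *is a tuple* $(x,\sigma,e,\pi,\tau)$. *It is* accepted *if* $\tau$ *is a valid signature on* $x\in\{0,1\}^n$ *and* $\pi$ *is an accepted proof of the following statement: the commitment in* $pk$ *opens to a pair* $(s,g)$ *such that, for some* $i$,
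$$\sigma=\sigma_i\qquad\text{and}\qquad e=b_i\oplus g(x).$$

Informally, a record is an example $x$ together with its label, which is masked by a bit of Blum's sequence. We call $i$ the *index* of the record.

Take the circuit that tests acceptance and introduce a variable for each gate. This gives a 3-CNF formula $\varphi_{pk}$ on $m=\mathrm{poly}(n)$ variables, computable from $pk$. Its satisfying assignments are exactly the accepted records extended by their gate values. We place $x$ first, and write $x(z)=(z_1,\dots,z_n)$ for an assignment $z$. The numbers of variables and clauses depend only on $n$.

LEMMA 3.1. *Let* $pk$ *be sound for* $g$. *Given a nonempty set* $Z$ *of satisfying assignments of* $\varphi_{pk}$, *one can find in polynomial time two circuits of size* $\mathrm{poly}(n)$, *called* decoders, *one of which outputs* $g(x(z))$ *on every* $z\in Z$.

*Proof.* By soundness, each record in $Z$ contains a true string of the committed sequence and a correctly masked label. Let $i$ be the least index that occurs. A decoder stores $\sigma_i$ and a guess for $b_i$. On a record of index $j>i$ it computes $b_j$ and outputs $e\oplus b_j$. On index $i$ it uses its guess, and on smaller indices it outputs 0. One of the two guesses is right. □

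For the lower bounds we use the *record game*. Fix $g\in H_n$ and $x_1,\dots,x_T\in\{0,1\}^n$, and give the player a freshly generated public key for $g$. In stage $t$ the player receives the assignment $z_t$ of an honestly generated record for $x_t$ with index $T-t$. It predicts $g(x_t)$ and is then told this value. Between stages it may query any $z$ and receive $\varphi_{pk}(z)\wedge g(x(z))$.

A player *wins with cost* $P=P(n)$ if it uses time at most $P$ per prediction or query and the following holds for all large $n$. For every $g$ and every $x_1,\dots,x_T$ with $T=50P$, it makes at most $P$ mistakes and queries in total with probability at least $0.65$.

LEMMA 3.2. *If some player wins with polynomial cost* $P$, *then* $H$ *is learnable in the distribution-free model in time* $(nP)^{O(1)}\mathrm{poly}(1/\varepsilon,1/\delta)$. *The constant in the exponent does not depend on* $P$.

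*Proof.* Enforce the time bound with a clock. If the player attempts more than $P$ queries, stop it and predict 0 from then on. The expected fraction of wrong predictions is at most $0.35+1/50=0.37$.

Fix $g$, $t$ and $x_1,\dots,x_t$, and consider the game up to the $t$th prediction. We change it in four steps.

1. Answer a query $z$ with $g(x(z))$ if $\varphi_{pk}(z)=1$ and $x(z)$ has already been presented, and with 0 otherwise. An answer changes only if the query contains a valid signature on a message that has not yet been signed. By unforgeability this has negligible probability.

2. Obtain the reference string and the $t$ proofs from the simulator. The statements are true and do not depend on the reference string, so this change is indistinguishable.

3. Commit to a string of zeros in place of $(s,g)$. After step 2 the opening is never used, so this change is indistinguishable by the hiding property.

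4. Replace the bit $e$ in the $t$th record by a random bit. The earlier records have indices larger than $T-t$. Hence everything in the experiment of step 3 that depends on $s$ can be computed from $(\sigma_{T-t},b_{T-t})$, and $b_{T-t}$ is used only to form this bit $e$. The change is indistinguishable by the security of Blum's sequence.

So the probability that the $t$th prediction is wrong changes negligibly. The bound is uniform in $g,t,x_1,\dots,x_t$, since the worst choice for each $n$ can be built into a distinguishing circuit.

The final experiment can be run efficiently from $x_1,\dots,x_t$ and the labels $g(x_1),\dots,g(x_{t-1})$ alone. Given labeled examples from a distribution $\mathcal D$, choose $t\in[T]$ uniformly, draw $t-1$ examples, and fix all coins of the experiment. The $t$th prediction, as a function of $x_t$, is then a hypothesis. For large $n$ its expected error under $\mathcal D$ is at most $0.4$. By Markov's inequality its error is at most $0.44$ with probability at least $1/11$. Repeating and testing on fresh examples gives error at most $0.45$ with high probability, and boosting finishes the proof. □

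## 4. A class of automata that separates the models.

In this section $H$ is the class of $k$-juntas. We cannot ask a small automaton to evaluate $\varphi_{pk}$, so we replace the formula by a system of linear equations, which the automaton can hash.

DEFINITION 2. *Consider Boolean vectors* $y$ *with one coordinate* $y_{U,S}$ *for each* $U\subseteq[m]$ *with* $1\le|U|\le4$ *and each* $S\subseteq\{0,1\}^U$. *Write* $y_{U,a}$ *for* $y_{U,\{a\}}$. *The* encoding *of* $z\in\{0,1\}^m$ *is the vector* $\hat z$ *with* $\hat z_{U,S}=[\![z|_U\in S]\!]$. *The key* $pk$ *determines the following equations over* $\mathbb F_5$:

(E1) $y_{U,S}=\sum_{a\in S}y_{U,a}$, *for all* $U$ *and* $S$;

(E2) $\sum_a y_{U,a}=1$, *for all* $U$;

(E3) $y_{U,a}=\sum_{a':\,a'|_U=a}y_{U',a'}$, *for all* $U\subset U'$ *and* $a\in\{0,1\}^U$;

(E4) $y_{U,a}=0$, *whenever* $a$ *falsifies a clause of* $\varphi_{pk}$ *whose variables all lie in* $U$.

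*Add trivial equations so that their number* $M=\mathrm{poly}(n)$ *depends only on* $n$. *The* syndrome $\mathrm{syn}(y)\in\mathbb F_5^M$ *lists the differences between the left and right sides.*

If $z$ satisfies $\varphi_{pk}$, then $\mathrm{syn}(\hat z)=0$.

Next we describe the hash. A *node* is a nonempty sequence of at most $k$ elements of $[n]$. Let $D$ be the least integer with $5^D\ge8n$, and let $B=3MD+n$. Identify $\mathbb F_5^M$ with the field of order $5^M$, which can be constructed in polynomial time [24], and encode the nodes as distinct elements of it. A polynomial $h$ of degree less than $B$ over this field then assigns a vector $h(\nu)\in\mathbb F_5^M$ to each node $\nu$.

For a subspace $V\subseteq\mathbb F_5^M$, call a node $\nu$ *alive* if $h(\nu')$ is orthogonal to $V$ for every nonempty prefix $\nu'$ of $\nu$, including $\nu$ itself. Call $h$ *good* if every $V$ of dimension $D$ leaves fewer than $B$ nodes alive.

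Finally, let $\omega_1,\dots,\omega_k$ be a basis of the field of order $5^k$ over $\mathbb F_5$. Write $y[i,j]$ for the coordinate $y_{U,a}$ with $U=\{i,j\}$ and $a$ all ones, allowing $i=j$. For $J=(j_1,\dots,j_k)$ put
$$\alpha_J(y)=\sum_{\ell}\omega_\ell\,y[j_\ell,j_\ell],\qquad \beta_J(y)=\sum_{\ell,\ell'}\omega_\ell\,\omega_{\ell'}\,y[j_\ell,j_{\ell'}].$$
Since $\hat z[i,j]=z_iz_j$, we have
$$\alpha_J(\hat z)=\sum_\ell z_{j_\ell}\omega_\ell,\qquad\beta_J(\hat z)=\alpha_J(\hat z)^2.\tag{1}$$
For every Boolean $y$, the coordinates of $\alpha_J(y)$ in the basis are 0 or 1. So we may apply a function $f:\{0,1\}^k\to\{0,1\}$ to it.

DEFINITION 3. *The class* $\mathcal A_k$ *has one concept for each junta* $g(x)=f(x_{j_1},\dots,x_{j_k})$, *each key* $pk$ *that is sound for* $g$, *and each good* $h$. *An example* $(p,y)$ *is positive if and only if*

(C1) $p=(pk,h)$;

(C2) $\langle h(j_1,\dots,j_\ell),\mathrm{syn}(y)\rangle=0$ *for* $\ell=1,\dots,k$; *and*

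(C3) $\beta_J(y)=\alpha_J(y)^2$ *and* $f(\alpha_J(y))=1$.

The length $N$ of an example is polynomial in $n$ and does not depend on $k$. Condition (C1) is a monomial. Condition (C2) depends on $k$ linear forms in $y$ modulo 5, and (C3) depends on $2k$ more. A machine can therefore read the bits once, in any fixed order, remembering only $3k$ partial sums and whether (C1) has failed. This is a read-once branching program of width $5^{3k}+1$. Since $5^{3k}\le n^7$, it is also a DFA of polynomial size.

THEOREM 4.1. *Under Assumption Z, the class* $\mathcal A_k$ *is learnable in the distribution-free model. The polynomial bounding the running time does not depend on* $k$.

We need three lemmas. The first shows that good hashes are plentiful.

LEMMA 4.2. *A uniformly random* $h$ *is good with probability at least* $1-2^{-n}$.

*Proof.* If $V$ leaves at least $B$ nodes alive, then some prefix-closed set of exactly $B$ nodes is alive. Such a set is determined by its depth-first traversal, which has $B$ upward steps and $B$ downward steps labeled from $[n]$. So there are at most $(4n)^B$ such sets.

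The values of $h$ at $B$ distinct nodes are independent and uniform. They are all orthogonal to a fixed $V$ of dimension $D$ with probability $5^{-DB}\le(8n)^{-B}$. There are at most $5^{MD}\le2^{3MD}$ choices of $V$. The union bound gives $2^{3MD-B}=2^{-n}$. □

The second is the main lemma. It makes no assumption on how many equations are violated.

LEMMA 4.3. *Given distinct Boolean vectors* $y,y'$ *with the same syndrome, one can compute in polynomial time satisfying assignments* $z,z'$ *of* $\varphi_{pk}$ *such that*
$$y-y'=\hat z-\hat z'$$
*on all coordinates with* $|U|\le2$.

*Proof.* The vector $d=y-y'$ has entries in $\{0,1,-1\}$ and satisfies the homogeneous versions of (E1)–(E4). Let $\mu_U$ be the function $a\mapsto d_{U,a}$, and let $\mathbf 1_a$ denote the indicator function of $a$.

Suppose $\mu_U$ took the same nonzero value at distinct points $a$ and $a'$. Then (E1) would give $d_{U,\{a,a'\}}=\pm2$, which is not $0$ or $\pm1$ modulo 5. So $\mu_U$ takes each of the values $1$ and $-1$ at most once. By (E2) its values sum to zero. Hence either $\mu_U=0$, or
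$$\mu_U=\mathbf 1_{a_U}-\mathbf 1_{a'_U}$$
for a unique ordered pair of distinct assignments $a_U,a'_U$. In the second case call $U$ *active*. By (E3), for $U\subset U'$ the function $\mu_U$ is the marginal of $\mu_{U'}$.

Since $d\ne0$, (E1) shows that some set is active. Choose a variable $i$ on which its two assignments differ. Taking the marginal shows that $\{i\}$ is active. Every $U$ containing $i$ is then active, since its marginal on $\{i\}$ is nonzero. If $i\in U\subset U'$, uniqueness gives $a_{U'}|_U=a_U$ and $a'_{U'}|_U=a'_U$.

For each $j\in[m]$, let $z_j$ and $z'_j$ be the values that $a_{\{i,j\}}$ and $a'_{\{i,j\}}$ give to variable $j$. By the preceding paragraph,
$$a_U=z|_U\quad\text{and}\quad a'_U=z'|_U\qquad\text{for every }U\ni i.$$

Take any clause of $\varphi_{pk}$, and let $U$ consist of its variables and $i$, so that $|U|\le4$. Then $\mu_U$ is nonzero at both $z|_U$ and $z'|_U$. By (E4), neither assignment falsifies the clause. So $z$ and $z'$ satisfy $\varphi_{pk}$.

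Finally, if $|U|\le2$, taking the marginal of $\mu_{U\cup\{i\}}$ gives $\mu_U=\mathbf 1_{z|_U}-\mathbf 1_{z'|_U}$. By (E1), $d_{U,S}=\hat z_{U,S}-\hat z'_{U,S}$ for every $S$. □

The vector $y$ need not equal $\hat z$, so its label need not be $g(x(z))$. The squaring test in (C3) keeps the discrepancy simple.

LEMMA 4.4. *Let* $(p,y_0)$ *be a positive example of a concept in* $\mathcal A_k$. *Let* $y\ne y_0$ *have the same syndrome as* $y_0$, *and let* $z,z'$ *be obtained from the pair* $y,y_0$ *by Lemma 4.3. Then the label of* $(p,y)$ *is*
$$\Big(\bigwedge_{\ell}[\![z_{j_\ell}=z'_{j_\ell}]\!]\Big)\ \vee\ \Big(g(x(z))\wedge\bigwedge_\ell[\![z'_{j_\ell}=y_0[j_\ell,j_\ell]\,]\!]\Big).\tag{2}$$

*Proof.* Conditions (C1) and (C2) hold for $(p,y)$ because they hold for $(p,y_0)$. Put $u=\alpha_J(\hat z)$, $v=\alpha_J(\hat z')$ and $w=\alpha_J(y_0)$. As $(p,y_0)$ is positive, $\beta_J(y_0)=w^2$ and $f(w)=1$. By linearity, Lemma 4.3 and (1),
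$$\alpha_J(y)=w+u-v,\qquad\beta_J(y)=w^2+u^2-v^2.$$
Therefore
$$\beta_J(y)-\alpha_J(y)^2=2(u-v)(v-w).$$

If $u=v$, the squaring test passes and $\alpha_J(y)=w$, so the example is positive. If $u\ne v$, the test passes exactly when $v=w$. In that case $\alpha_J(y)=u$, and the label is $f(u)=g(x(z))$. Writing $u=v$ and $v=w$ in coordinates gives (2). □

*Proof of Theorem 4.1.* We give an Occam algorithm.

**Algorithm Learn-$\mathcal A_k$**

1. If the sample has no positive example, output the empty concept. Otherwise read $(pk,h)$ from a positive example. The hypothesis rejects every example with a different header, and we discard those from the sample. Compute the span of the syndromes of the positive examples.

2. Suppose the span has dimension at least $D$. Choose a subspace $V$ of it of dimension $D$, and list the alive nodes by breadth-first search. For each alive node $J'$ of length $k$, let $f'$ be the indicator of the set of values that $\alpha_{J'}$ takes on the positive examples. Output the first rule (C1)–(C3), with $(J',f')$ in place of $(J,f)$, that is consistent with the sample.

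3. Suppose the dimension is less than $D$. The hypothesis rejects every syndrome that no positive example has. For each remaining syndrome, proceed as follows.

   (a) Choose a positive example $y_0$ with this syndrome, and accept it. If the sample has no other vector with this syndrome, reject all such vectors and skip (b) and (c).

   (b) For each other sample vector $y$ with this syndrome, compute $z,z'$ from $y,y_0$. Apply Lemma 3.1 to the resulting assignments $z$.

   (c) For each of the two decoders, describe a vector $y\neq y_0$ with this syndrome by $2n+1$ features: the bits $z_j\oplus z'_j$ and $z'_j$ for $j\in[n]$, and the decoder's output on $z$. Form the conjunction of all clauses of at most two literals in these features that hold on the positive examples of (b). Keep a decoder whose conjunction also rejects all the negative examples of (b). Use that decoder and conjunction to classify the vectors $y\ne y_0$ with this syndrome.

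In step 2 the search examines at most $nB$ nodes, because $h$ is good. The true sequence $J$ is alive by (C2). For $J'=J$ we have $f'\le f$, so the rule accepts all the positive examples and none of the negative ones. Thus step 2 finds a consistent hypothesis.

In step 3 there are at most $5^{D-1}<8n$ syndromes to treat. Fix one, and consider a decoder that is correct on the assignments of (b). By Lemma 4.4, the labels of the examples in (b) are given by a disjunction of two terms in the features. By distributivity this disjunction is a 2-CNF formula. All its clauses hold on the positive examples, so they all appear in the conjunction formed in (c). That conjunction therefore rejects every negative example. Thus step 3 also finds a consistent hypothesis.

In both cases the hypothesis has size $\mathrm{poly}(n)$, whatever the size of the sample. The running time is polynomial in $n$ and the sample size. Since $2^k\le n$, neither polynomial depends on $k$. □

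We turn to the mistake-bound model.

THEOREM 4.5. *Under Assumption Z, if* $\mathcal A_k$ *has a mistake-bound learner of polynomial cost* $P$, *then* $k$-*juntas are learnable in the distribution-free model in time* $(nP)^{O(1)}\mathrm{poly}(1/\varepsilon,1/\delta)$. *The constant in the exponent depends on neither* $k$ *nor* $P$.

*Proof.* We build a player for the record game. It chooses $h$ at random. In stage $t$ it gives the learner the example $((pk,h),\hat z_t)$, repeats the learner's prediction, and passes back the label $g(x_t)$.

With probability $1-o(1)$ the key is sound and, by Lemma 4.2, $h$ is good. In that case $g$, $pk$ and $h$ define a concept of $\mathcal A_k$. Each $\hat z_t$ has syndrome zero, so by (1) this concept gives the $t$th example the label $g(x_t)$. The player therefore makes at most $P$ mistakes with probability at least $2/3-o(1)$. It wins with cost $P+\mathrm{poly}(n)$, and Lemma 3.2 applies. □

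The matching upper bound is an instance of the closure algorithm [12] and needs no assumption.

PROPOSITION 4.6. *For* $q\ge1$, *conjunctions of a monomial and a function of* $q$ *linear forms modulo 5 on* $\{0,1\}^N$ *have a mistake-bound learner of cost* $N^{O(q)}$.

*Proof.* Every function on $\mathbb F_5^q$ is a polynomial of degree at most $4q$. So the positive examples are the common Boolean zeros of a set of polynomials of degree at most $4q$. Map each example to the vector of values of all products of at most $4q$ variables. Predict 1 exactly when this vector lies in the span of the vectors of earlier positive examples.

Such a prediction is always right, since each defining polynomial is a linear function of the vector. Every mistake therefore increases the dimension of the span, which is at most $(N+1)^{4q}$. □

COROLLARY 4.7. *Suppose Assumption Z holds. Hardness of juntas refers below to the distribution-free model.*

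(i) *If* $\lfloor\log n\rfloor$-*juntas are not learnable, then some class of polynomial-size DFAs is learnable in the distribution-free model but not in the mistake-bound model.*

(ii) *Suppose* $k$-*juntas are not learnable for any efficiently computable* $k(n)\to\infty$. *Then* $\mathcal A_k$ *separates the models for every such* $k\le\log n$, *and for no bounded* $k$. *In particular, for every efficiently computable* $W(N)\to\infty$, *some class of read-once branching programs of width at most* $W(N)$ *separates the models.*

(iii) *If for some* $\gamma>0$ *and all large constants* $k$, *learning* $k$-*juntas with constant* $\varepsilon$ *and* $\delta$ *requires time* $n^{\gamma k}$, *then the optimal exponent of* $N$ *in the mistake-bound cost of* $\mathcal A_k$ *is* $\Theta(k)$. *The exponent in the distribution-free model is* $O(1)$.

*Proof.* Combine Theorems 4.1 and 4.5 with Proposition 4.6. For the width in (ii), take the largest $k\le\log n$ with $5^{3k}+1\le W(N)$. □

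## 5. Separations that withstand membership queries.

By Angluin's algorithm [2], $\mathcal A_k$ becomes learnable in the mistake-bound model once membership queries are allowed. Representations that can check $\varphi_{pk}$ exactly avoid this. For a source class $H$, let $\mathcal F_H$ consist of the concepts
$$c(p,z)=[\![p=pk]\!]\wedge\varphi_{pk}(z)\wedge g(x(z)),$$
where $g\in H_n$ and $pk$ is sound for $g$.

LEMMA 5.1. *Under Assumption Z,* $\mathcal F_H$ *is learnable in the distribution-free model. If it is learnable in the mistake-bound model with membership queries, then* $H$ *is learnable in the distribution-free model.*

*Proof.* If a sample has no positive example, the empty concept is consistent with it. Otherwise a positive example reveals $pk$. Apply Lemma 3.1 to the examples that have this header and satisfy $\varphi_{pk}$. Substituting one of the two decoders for $g(x(z))$ gives a consistent hypothesis of size $\mathrm{poly}(n)$.

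For the second claim, give the learner the examples $(pk,z_t)$ of the record game. Forward its queries that have header $pk$, and answer the others with 0. The key is sound with probability $1-o(1)$, so this player wins with polynomial cost, and Lemma 3.2 applies. □

We will add auxiliary variables $w$ and conjoin each concept with a fixed polynomial-time predicate $\psi(p,z,w)$. Lemma 5.1 still holds, provided a $w$ satisfying $\psi$ can be computed efficiently whenever $\varphi_p(z)=1$. The Occam algorithm rejects the examples that violate $\psi$. The player extends each record by such a $w$, and answers 0 to queries that violate $\psi$.

THEOREM 5.2. *Suppose Assumption Z holds. Call a class* separating *if it is learnable in the distribution-free model but not in the mistake-bound model with membership queries.*

(i) *If* $3\le k\le\log n$ *and* $k$-*juntas are not learnable in the distribution-free model, then some class of read-thrice* $k$-*DNF formulas is separating.*

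(ii) *Let* $R$ *be either the class of DNF formulas or the class of intersections of two halfspaces over the Boolean domain. Then* $R$ *has a separating subclass if and only if* $R$ *is not learnable in the mistake-bound model with membership queries.*

*Proof.* For (i), let $H$ be the $k$-juntas. Each concept of $\mathcal F_H$ is a $k$-CNF formula in which every variable occurs at most $Q$ times, for a fixed polynomial $Q$. Replace each variable $v$ by copies $v^1,\dots,v^Q$, using $v^i$ for its $i$th occurrence. Let $\psi$ consist of the clauses $v^1\to v^2,\ \dots,\ v^Q\to v^1$, which force the copies to agree. Each variable now occurs at most three times. Complementing the concepts gives read-thrice $k$-DNF formulas and does not affect learnability. Now apply Lemma 5.1.

In (ii), the forward implication is immediate. Suppose $R$ is not learnable in the mistake-bound model with queries. If $R$ is distribution-free learnable, then it is itself separating. So assume it is not.

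For DNF, let $H_n$ be the CNF formulas with at most $n$ clauses. By complementation and padding with unused variables, $H$ is not distribution-free learnable. The complements of the concepts in $\mathcal F_H$ are DNF formulas of polynomial size, and Lemma 5.1 applies.

For halfspaces, let $H=R$. Write $g=[\![A_1\ge0]\!]\wedge[\![A_2\ge0]\!]$, where $A_1,A_2$ are affine functions with integer coefficients of polynomial length. Repeat literals so that each clause of $\varphi_p$ has exactly three. For each clause $l_1\vee l_2\vee l_3$, introduce two bits $w_1,w_2$ and the equation
$$l_1+l_2+l_3-1-w_1-w_2=0.$$
It can be solved for $w_1,w_2$ exactly when the clause holds. Let $\psi$ be the conjunction of these equations.

Now fix $pk$. Let $\rho_1,\rho_2,\dots$ be the left sides of the equations for $\varphi_{pk}$, together with the differences between the bits of $p$ and those of $pk$. Each $\rho_i$ is an integer-valued affine function of absolute value at most 3. Hence $\Lambda=\sum_i4^i\rho_i$ vanishes exactly when all the $\rho_i$ do. Choose $C$ larger than every value of $|A_1|$ and $|A_2|$. Then
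$$c\wedge\psi=[\![\Lambda=0]\!]\wedge g=[\![A_1+C\Lambda\ge0]\!]\wedge[\![A_2-C\Lambda\ge0]\!].$$
This is an intersection of two halfspaces, and Lemma 5.1 applies again. □

None of the parameters in Theorem 5.2 can be lowered. Read-twice DNF is learnable in the mistake-bound model with membership queries [1]. Even without queries, $k$-DNF is learnable in that model for bounded $k$ [16], and so is a single halfspace [17]. For DNF, the hardness required in part (ii) follows from an assumption on refuting random formulas [10].

## 6. Conclusion.

Given Assumption Z and the hardness of juntas, the two models differ on concepts that check a header and then keep an arbitrarily slowly growing number of counters modulo 5. Such concepts cannot authenticate their examples. It is enough that a sample of malformed examples either exposes the target or yields well-formed ones. The resulting class is learnable from every distribution, and it is learnable on-line with membership queries, but it is not learnable on-line from examples alone.

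Our assumptions are stronger than Blum's. We do not know whether one-way functions alone suffice; that would in particular base the hardness of learning DFAs and DNF on-line on one-way functions. Our classes are also specially constructed subclasses of familiar ones, so they do not answer Blum's request for a natural separating class.

Two cases remain open. Proposition 4.6 does not cover general read-once branching programs of constant width, and we do not know whether some class of these separates the models. Nor do we know whether a class of decision trees can. A tree of logarithmic depth sees too little of its input to hash the syndrome, so a locally testable substitute for (C2) seems to be needed.

## REFERENCES

[1] H. Aizenstein and L. Pitt, *Exact learning of read-twice DNF formulas*, Proc. 32nd FOCS, 1991.

[2] D. Angluin, *Learning regular sets from queries and counterexamples*, Information and Computation, 75 (1987).

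[3] D. Angluin and M. Kharitonov, *When won't membership queries help?*, J. Comput. System Sci., 50 (1995).

[4] M. Bellare, O. Goldreich, and M. Sudan, *Free bits, PCPs, and nonapproximability: towards tight results*, SIAM J. Computing, 27 (1998).

[5] A. Blum, *Separating distribution-free and mistake-bound learning models over the Boolean domain*, SIAM J. Computing, 23 (1994).

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, *Occam's razor*, Information Processing Letters, 24 (1987).

[7] M. Bun, *A computational separation between private learning and online learning*, Proc. NeurIPS, 2020.

[8] M. Bun and M. Zhandry, *Order-revealing encryption and the hardness of private learning*, Proc. TCC 2016-A.

[9] R. Cramer, Y. Dodis, S. Fehr, C. Padró, and D. Wichs, *Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors*, Proc. EUROCRYPT, 2008.

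[10] A. Daniely and S. Shalev-Shwartz, *Complexity theoretic limitations on learning DNF's*, Proc. COLT, 2016.

[11] J. Groth, R. Ostrovsky, and A. Sahai, *New techniques for noninteractive zero-knowledge*, J. ACM, 59 (2012).

[12] D. Helmbold, R. Sloan, and M. K. Warmuth, *Learning nested differences of intersection-closed concept classes*, Machine Learning, 5 (1990).

[13] A. Kalavasis, A. Karbasi, G. Velegkas, and F. Zhou, *On the computational landscape of replicable learning*, Proc. NeurIPS, 2024.

[14] A. Kalavasis, S. Li, and M. Zampetakis, *PAC learning to sample: on computational aspects of language generation*, arXiv:2611.33464, 2026.

[15] M. Kearns and L. G. Valiant, *Cryptographic limitations on learning Boolean formulae and finite automata*, J. ACM, 41 (1994).

[16] N. Littlestone, *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*, Machine Learning, 2 (1988).

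[17] W. Maass and G. Turán, *How fast can a threshold gate learn?*, in Computational Learning Theory and Natural Learning Systems, Vol. I, MIT Press, 1994.

[18] E. Mossel, R. O'Donnell, and R. A. Servedio, *Learning functions of k relevant variables*, J. Comput. System Sci., 69 (2004).

[19] M. Naor, *Bit commitment using pseudorandomness*, J. Cryptology, 4 (1991).

[20] L. Pitt and M. K. Warmuth, *Prediction-preserving reducibility*, J. Comput. System Sci., 41 (1990).

[21] J. Rompel, *One-way functions are necessary and sufficient for secure signatures*, Proc. 22nd STOC, 1990.

[22] R. E. Schapire, *The strength of weak learnability*, Machine Learning, 5 (1990).

[23] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math., 3 (1990).

[24] V. Shoup, *New algorithms for finding irreducible polynomials over finite fields*, Math. Comp., 54 (1990).

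[25] G. Valiant, *Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem*, J. ACM, 62 (2015).

[26] J. M. Wozencraft and B. Reiffen, *Sequential Decoding*, MIT Press, 1961.
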